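\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\Learn}{\mathrm{Learn}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cH}{\mathcal{H}}

\title{Estimating the Optimum versus Attaining It:\\ General Learning Problems on Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples can be saved by asking only for the optimal value of a learning problem, rather than for a near-optimal hypothesis? We study this question for arbitrary classes of bounded hypotheses on product distributions with $n$ coordinates, each taking $k$ values. We show that the existence of an $m$-sample estimator implies the existence of a learner with three times its error. At constant accuracy, the main bounds are:
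(1) $O(m\sqrt{nk})$ samples suffice for the learner, and the factor $\sqrt{nk}$ is optimal whenever $k\le n$;
(2) $\tilde O(n^2 m\log k)$ samples also suffice.
The case $n=1$ is distribution-free learning. Hence, in \emph{every} bounded distribution-free problem on a finite domain, estimating the optimum is as hard as attaining it, up to logarithmic factors. With independent coordinates the two tasks separate. Some problems need $\Omega(nk)$ samples to learn, the maximum allowed by the bound of Guo, Huang, Tang, and Zhang (COLT 2021), while $\tilde O(\sqrt{nk}+k)$ samples reveal their optimal value. There is also a strongly monotone problem for which two samples reveal the value and learning needs $\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}

\begin{quote}
\emph{For which classes of functions can we test membership in the class more efficiently than we can learn a good approximation of a function in the class?}

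\hspace*{\fill}--- Blais, Ferreira Pinto, and Harms~\cite{BFH}
\end{quote}

\noindent
A general learning problem consists of a class of reward functions, called hypotheses, and an unknown data distribution. The usual task is to find, from samples, a hypothesis with nearly the largest expected reward. Often one would first like to know how large that reward is. A modeler may ask whether any classifier in a family is accurate before collecting enough data to train one. A decision maker may ask what an optimal search policy earns before designing it.

A learner yields an estimator of the optimal value, because its output can be evaluated on a few fresh samples. This paper concerns the converse. An estimator returns a single number, and it need not identify any hypothesis that attains that number.

\subsection{Estimation versus Learning for Specific Hypothesis Classes}

The comparison goes back to property testing~\cite{GGR}, and the known answers depend on the problem. Kong and Valiant~\cite{KV} estimate the error of the best linear predictor on isotropic $d$-dimensional data from $O(\sqrt d)$ samples, although learning takes $\Omega(d)$. For distribution-free binary classification, Blais, Ferreira Pinto, and Harms~\cite{BFH} show that testing saves at most a logarithmic factor when a ``lower VC dimension'' matches the VC dimension. They also show that juntas and monotone functions admit non-tolerant testers with polynomial savings. A recent paper~\cite{Stop} finds a logarithmic saving for bounding the optimum of a stopping problem.

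Each of these arguments uses the structure of the class. General learning problems lack a comparable dimension theory. They can be learnable when empirical risk minimization fails~\cite{SSSS}, and on infinite domains their learnability can be undecidable~\cite{EMX}.

\subsection{Our Contributions: from Estimators to Learners in Every Problem}

Guo, Huang, Tang, and Zhang~\cite{GHTZ} proved sample complexity bounds that use no structure of the class. If the data has $n$ independent coordinates with $k$ values each, then $O(nk/\epsilon^2)$ samples suffice to learn any problem, and some problems need that many. Their algorithm estimates the entire distribution, so it obtains the optimal value and a good hypothesis at the same time. We ask:
\begin{quote}
\emph{Over all problems on product distributions, how much cheaper can it be to estimate the optimum than to attain it?}
\end{quote}

\paragraph{Related Ideas in Previous Works.}
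We are not aware of an earlier bound on this gap for general classes, beyond the $O(nk)$ implied by~\cite{GHTZ}. Our proofs draw on four existing ideas.
The first is that conditioning on some random variables makes the others nearly independent. This is known as pinning or correlation rounding~\cite{Mon,RT}; see Blanc and Valiant~\cite{BV} for another black-box equivalence in statistics with a polylogarithmic dependence on the domain size.
The second is moment matching, from lower bounds for symmetric properties~\cite{RRSS,Val,VV,WY}. In particular, Valiant~\cite{Val} showed that one canonical tester is nearly optimal for all suitably continuous symmetric properties.
The third is coupling an adaptive sequence with an i.i.d.\ one, as in smoothed analysis~\cite{HRS}.
The fourth is the quadratic statistic behind the square-root savings in identity testing of product distributions~\cite{CDKS,BGKV}.

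\paragraph{Our Results.}
In the informal statements, $\epsilon$ is a small constant, the estimator has error $\epsilon$, and the learner has error $3\epsilon$. The first result determines the largest gap when the coordinates outnumber the values.

\begin{informal}
If the optimum of a problem can be estimated from $m$ samples, then the problem can be learned from $O(m\sqrt{nk})$ samples. For $k\le n$, the factor $\sqrt{nk}$ is optimal up to a constant.
\end{informal}

The separations are not confined to easy problems. One of them needs $\Omega(nk)$ samples to learn and only $O(\sqrt{nk}+k\log nk)$ to estimate. Nor does strong monotonicity, the other structural property studied in~\cite{GHTZ}, remove the gap.

The second result shows that a large domain by itself permits only a logarithmic gap.

\begin{informal}
If the optimum of a problem can be estimated from $m$ samples, then the problem can be learned from $\tilde O(n^2m\log k)$ samples. For arbitrary distributions on a domain of size $k$, $O(m\log (2m)\log k)$ samples suffice.
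\end{informal}

The second sentence assumes nothing about the class except bounded rewards, and the learner is proper. On domains of moderate size, polynomial savings such as those in~\cite{KV} therefore require an assumption on the distribution.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & Upper bound & Lower bound\\ \hline
Product, $k\le n$ & $O(\sqrt{nk})$ & $\Omega(\sqrt{nk})$\\ \hline
Product, $k>n$ & $O(\min\{\sqrt{nk},\,n^2\log^3k\})$ & $\Omega(n)$\\ \hline
Strongly monotone, $k=2$ & $O(\sqrt n)$ & $\Omega(\sqrt n)$\\ \hline
Distribution-free ($n=1$) & $O(\log^2k)$ & $\Omega(\log k)$, from~\cite{VV}\\ \hline
\end{tabular}
\caption{The largest possible ratio between the sample complexities of learning and of estimating the optimum, at constant accuracy. Entries without a citation are proved here.}
\end{table}

Both upper bounds are proved against an arbitrary prior on the distribution, and then transferred to the worst case by the minimax theorem. The Bayesian learner optimizes for the product of the posterior mean marginals. This product may be far from the true distribution in total variation. We use the estimator, in the analysis only, to show that it nevertheless has almost as large an optimum. The resulting learners need not be computationally efficient. For $k>n$, we do not determine the exponent of $n$, which lies between $1$ and $2$.

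\section{Preliminaries}

\subsection{Model}

Let $T=\{0,\dots,k-1\}^n$ with $k\ge2$. A \emph{problem} is a nonempty class $\cH$ of functions $h:T\to[0,1]$. For a product distribution $\bD=D_1\times\dots\times D_n$, write
\[
h(\bD)=\E_{t\sim\bD}[h(t)],\qquad \opt(\bD)=\sup_{h\in\cH}h(\bD).
\]
The \emph{regret} of a possibly randomized algorithm that outputs $h\in\cH$ is $\opt(\bD)-\E[h(\bD)]$. For $0<\epsilon<1$ we compare two quantities.
\begin{itemize}
\item $\Learn(\epsilon)$ is the least number of i.i.d.\ samples with which some algorithm has regret at most $\epsilon$ on every product distribution.
\item $\Est(\epsilon)$ is the least $m\ge1$ for which some $A:T^m\to[0,1]$, applied to $m$ i.i.d.\ samples, satisfies $\E|A-\opt(\bD)|\le\epsilon$ on every product distribution.
\end{itemize}
Evaluation on fresh samples gives $\Est(2\epsilon)\le\Learn(\epsilon)+\lceil\epsilon^{-2}\rceil$. The usual repetition arguments convert these expected-error guarantees into high-probability ones.

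The \emph{activity} of $\bD$ is $\sum_i(1-D_i(0))$, the expected number of nonzero coordinates. For $1\le s\le n$, define $\Learn_s$ by requiring the regret guarantee only on distributions of activity at most $s$. Thus $\Learn_n=\Learn$.

\subsection{Distances and the Empirical Optimum}

We write $\TV$, $\KL$, $H$, and $I$ for total variation distance, Kullback--Leibler divergence, entropy, and mutual information, with natural logarithms. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$. Since rewards lie in $[0,1]$, any two product distributions satisfy
\begin{equation}\label{eq:lip}
|\opt(\bP)-\opt(\bQ)|\le\sum_{i=1}^n\TV(P_i,Q_i).
\end{equation}

For positive integers $K=(K_1,\dots,K_n)$, draw $K_i$ independent values from each $Q_i$ and form the product of the $n$ empirical distributions. Let $F_{\bQ}(K)$ be the expected optimum of this product. The function $F_\bQ$ is nonincreasing in each $K_i$. Indeed, $\opt$ is convex in each marginal, and an empirical distribution is the average of its leave-one-out versions.

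Finally, $x_+=\max\{x,0\}$ and $\clip(x)=\min\{1,x_+\}$.

\subsection{Reduction to a Known Prior}

A \emph{prior} is a finitely supported distribution over product distributions of activity at most $s$.

\begin{lemma}\label{lem:minimax}
Suppose that for every prior, some $N$-sample algorithm has average regret at most $\beta$. Then $\Learn_s(\beta')\le N$ for every $\beta'>\beta$.
\end{lemma}

\begin{proof}
The maps from $T^N$ to the closed convex hull of $\cH$ form a compact convex subset of a Euclidean space. Average regret is affine and continuous in the map, and affine in the prior. By the minimax theorem, one map has regret at most $\beta$ against all priors, including point masses. Each of its values is within $\beta'-\beta$, uniformly on $T$, of a finite mixture of hypotheses. The algorithm draws its output from that mixture.
\end{proof}

Given a prior, draw $\bD$ from it, and then draw $Y^1,Y^2,\dots$ i.i.d.\ from $\bD$. Put
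\[
S_t=(Y^1,\dots,Y^t),\qquad Q^t_i=\E[D_i\mid S_t],\qquad \bQ^t=Q_1^t\times\dots\times Q_n^t .
\]
By linearity, $\bQ^t$ has activity at most $s$. The conditional law of $Y^{t+1}$ given $S_t$ has the same marginals as $\bQ^t$, but it need not be a product.

\section{Problems with Small Domains}

\subsection{General Sample Complexity Bounds}

\begin{theorem}\label{thm:small}
For any problem and any $0<\epsilon<1$, with $m=\Est(\epsilon)$,
\[
\Learn(3\epsilon)\le\min\left\{\frac{6m\sqrt{nk}}{\epsilon},\ \frac{10m^2n\ln(ek)}{\epsilon^2}\right\}.
\]
\end{theorem}

The proof uses a version of the pinning lemma whose error decays like $N^{-2}$. The extra factor of $1/N$ comes from the convergence of the posterior marginals. We prove the lemma in Section~\ref{sec:pin}.

\begin{lemma}\label{lem:pin}
Let $r,N$ be positive integers with $r$ dividing $N$, and put
\[
\Delta=\frac rN\cdot\min\left\{\frac{nk}{N},\ s\ln\frac{enk}{s}\right\}.
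\]
For every prior there is a $t<2N$ such that, for all $1\le j\le r$,
\[
\E\,\KL\Big(\mathrm{Law}(Y^{t+1},\dots,Y^{t+j}\mid S_t)\ \Big\|\ (\bQ^t)^{\otimes j}\Big)\le j\Delta .
\]
\end{lemma}

For this $t$, the \emph{posterior algorithm} outputs a hypothesis $h$ with $h(\bQ^t)\ge\opt(\bQ^t)-\epsilon/10$. Since $h$ is a function of $S_t$, the case $j=1$ and Pinsker's inequality give
\begin{equation}\label{eq:post}
\E[h(\bD)]=\E[h(Y^{t+1})]\ge\E\,\opt(\bQ^t)-\sqrt{\Delta/2}-\epsilon/10 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take $s=n$, $r=m$, and
\[
N=m\left\lceil\min\{2\sqrt{nk}/\epsilon,\ 4mn\ln(ek)/\epsilon^2\}\right\rceil ,
\]
so that $m\Delta\le\epsilon^2/4$. Fix a prior. The estimator $A$ is valid on both $\bD$ and $\bQ^t$, because both are products. Hence
\begin{align*}
\E\,\opt(\bD)&\le\E\,A(Y^{t+1},\dots,Y^{t+m})+\epsilon &&\text{(validity on $\bD$)}\\
&\le\E\,\E_{X\sim(\bQ^t)^{\otimes m}}A(X)+\sqrt{m\Delta/2}+\epsilon &&\text{(Lemma~\ref{lem:pin}, Pinsker)}\\
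&\le\E\,\opt(\bQ^t)+\sqrt{m\Delta/2}+2\epsilon. &&\text{(validity on $\bQ^t$)}
\end{align*}
By \eqref{eq:post}, the posterior algorithm has average regret at most $2.1\epsilon+\epsilon/\sqrt2<2.9\epsilon$. It uses fewer than $2N$ samples. Apply Lemma~\ref{lem:minimax}.
\end{proof}

The next theorem gives the matching separation. Its parameter $R$ controls how hard the problem is.

\begin{theorem}\label{thm:sep}
For every $0<\epsilon\le1/4$ there is a constant $C=C(\epsilon)$ with the following property. For all $n$, all even $k$, and all $R$ with $C\le R\le\sqrt n$, some problem satisfies
\[
\Learn(1/2)>\frac{nk}{64R^2},\qquad
\Est(\epsilon)\le C\left(1+\frac{\sqrt{nk}+k\ln(nk)}{R^2}\right).
\]
If $R^2\ge Ck$, the term $k\ln(nk)$ can be omitted.
\end{theorem}

Taking $R=C$ gives a problem that needs $\Omega(nk)$ samples to learn and $O(\sqrt{nk}+k\log nk)$ to estimate. For large $n$ and $k\le n/C^2$, taking $R^2=\sqrt{nk}$ gives $\Est(\epsilon)=O(1)$ and $\Learn(1/2)=\Omega(\sqrt{nk})$. A separation carries over to any larger $k$ by treating the extra values as copies of $0$. Together with Theorem~\ref{thm:small}, this proves the following.

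\begin{corollary}
Fix $0<\epsilon\le1/6$ and let $n$ be sufficiently large. The supremum of $\Learn(3\epsilon)/\Est(\epsilon)$ over all problems is $\Theta(\sqrt{nk})$ for $2\le k\le n$, and is $\Omega(n)$ for $k>n$.
\end{corollary}

\subsection{Near-independence of Future Samples: Proof of Lemma~\ref{lem:pin}}\label{sec:pin}

Consider the potential
\[
a_t=\sum_{i=1}^n\big(H(Y_i^{t+1}\mid S_t)-H(Y_i^1\mid\bD)\big)=\sum_{i=1}^n\E\,\KL(D_i\|Q_i^t)\ge0 .
\]
We bound $a_N$ in two ways. First, let $q_i=\Pr[Y_i^1\ne0]$. Then $H(Y_i^1)\le q_i\ln(ek/q_i)$ and $\sum_iq_i\le s$. By concavity, $a_N\le s\ln(enk/s)$.

Second, the posterior mean minimizes $\E\,\KL(D_i\|\cdot)$ among all functions of $S_N$. Compare it with the estimate $(c_x+1)/(N+k)$, where $c_x$ counts the value $x$ in coordinate $i$. Given $\bD$, we have $\E[1/(c_x+1)]\le1/((N+1)D_i(x))$. Jensen's inequality then gives
\[
\E\,\KL(D_i\|Q_i^N)\le\ln\E\sum_x\frac{D_i(x)^2(N+k)}{c_x+1}\le\ln\frac{N+k}{N+1}\le\frac kN .
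\]
Thus $ra_N/N\le\Delta$. By telescoping, some $t\in\{N,N+r,\dots,2N-r\}$ has $a_t-a_{t+r}\le\Delta$.

List the $nj$ entries of $Y^{t+1},\dots,Y^{t+j}$ in any fixed order. By the chain rule, the expected divergence in the lemma is the sum over these entries $Z$ of
\[
H(Z\mid S_t)-H(Z\mid S_t,\text{ earlier entries}).
\]
Suppose $Z$ lies in coordinate $i$. All entries are independent given $\bD$, so replacing $Z$ by $Y_i^{t+r+1}$ changes neither entropy. The first entropy thus equals $H(Y_i^{t+1}\mid S_t)$, and the second is at least $H(Y_i^{t+r+1}\mid S_{t+r})$. The sum is at most $j(a_t-a_{t+r})\le j\Delta$. \qed

\subsection{A Matching Separation: Proof of Theorem~\ref{thm:sep}}

For even $k$ and $0\le\delta\le1$, the \emph{sign prior} draws independent uniform signs $\sigma_{ij}$ and sets
\[
D_i(2j)=\frac{1+\delta\sigma_{ij}}k,\qquad D_i(2j+1)=\frac{1-\delta\sigma_{ij}}k\qquad(0\le j<k/2).
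\]

\begin{lemma}\label{lem:sign}
Under the sign prior, the signs are independent given $S_N$, and $\E\big[\E[\sigma_{ij}\mid S_N]^2\big]\le4N\delta^2/k$.
\end{lemma}

\begin{proof}
Independence holds because the likelihood factors over the signs. By Pinsker's inequality, the expectation is at most $2I(\sigma_{ij};S_N)\le2I(\sigma_{ij};S_N\mid\text{other signs})$. The last information is at most $N\,\E\,\KL(\bD\|\bD^0)$, where $\bD^0$ is obtained by setting $\sigma_{ij}=0$. This divergence is at most the $\chi^2$-divergence, which equals $2\delta^2/k$.
\end{proof}

\paragraph{The Problem.}
Let $\eta=\epsilon/7$, assume $R\ge\eta^{-2}$, and put $B=\eta^2R\ge1$. Let $V$ be the set of arrays $v\in[-B,B]^{n\times k}$ with $\|v\|^2\le k$, in the Euclidean norm. For each $v\in V$, include the hypothesis
\[
h_v(t)=\clip\big(X_v(t)/R\big),\qquad X_v(t)=\sum_{i=1}^n\Big(v_{i,t_i}-\frac1k\sum_xv_{ix}\Big).
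\]
For any product $\bD$, write $z_{ix}=D_i(x)-1/k$ and $g=\max_{v\in V}\langle v,z\rangle$. Then $\E X_v=\langle v,z\rangle$. The array $(v_{ix}^2/B)$ also lies in $V$, so
\[
\Var X_v\le\sum_{i,x}v_{ix}^2D_i(x)\le1+Bg .
\]
Note that $\sqrt{1+BR}/R\le2\eta$. If $g\le R$, every $h_v(\bD)$ is therefore within $2\eta$ of $\clip(\langle v,z\rangle/R)$. If $g>R$, a maximizing $v$ has $1-h_v(\bD)\le\E|X_v-g|/g\le2\eta$. In both cases,
\begin{equation}\label{eq:optg}
\big|\opt(\bD)-\clip(g/R)\big|\le2\eta .
\end{equation}

\paragraph{Learning Is Hard.}
Use the sign prior with $\delta=R/\sqrt n$. The array $v=kz/R$ has entries $\pm1/\sqrt n$, lies in $V$, and has $\langle v,z\rangle=R$. So $\opt(\bD)\ge1-2\eta$.

Suppose an algorithm chooses $v$ from $N\le nk/(64R^2)$ samples, and let $\bar z=\E[z\mid S_N]$. By Lemma~\ref{lem:sign}, $k\,\E\|\bar z\|^2\le R^2\cdot4N\delta^2/k\le R^2/16$. By the same lemma, the posterior covariance of $z$ is block diagonal, with operator norm at most $2\delta^2/k^2$. Hence $\E\langle v,z\rangle^2\le R^2/16+1$. Also $\Var X_v\le2$ for each $\bD$ and $v$, since $D_i(x)\le2/k$. It follows that
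\[
\E[h_v(\bD)]\le\frac{\sqrt{R^2/16+3}}{R}\le\frac14+2\eta .
\]
The average regret is at least $3/4-4\eta>1/2$.

\paragraph{Estimation: Heavy Entries.}
Now let $\bD$ be an arbitrary product. By \eqref{eq:optg} it suffices to estimate $\clip(g/R)$. Put $\tau=\eta^3R^2/k\ge28/k$. If $\tau\ge1$, call every pair $(i,x)$ \emph{light}. Otherwise, take $m_1=\lceil48\ln(2nk/\eta)/(\eta^2\tau)\rceil$ samples, with empirical frequencies $\hat p_{ix}$. Call $(i,x)$ \emph{heavy} if $\hat p_{ix}\ge\tau/2$, and light otherwise. By Chernoff's bound, with probability at least $1-\eta$,
\[
|\hat p_{ix}-D_i(x)|\le\frac\eta2\max\{D_i(x),\tau/4\}\quad\text{for all }i,x .
\]
Fix such an outcome. Every light pair has $D_i(x)\le\tau$ and $|z_{ix}|\le\tau$. Every heavy pair has $D_i(x)\ge\tau/4$, hence $z_{ix}\ge D_i(x)/2$. So on heavy pairs, $\hat z_{ix}=\hat p_{ix}-1/k$ is within a factor $1\pm\eta$ of $z_{ix}$.

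Let $z_{\mathrm h}$ and $z_{\mathrm l}$ be the heavy and light parts of $z$, and let $y=\sqrt k\,\|z_{\mathrm l}\|$. For an array $a$ indexed by the heavy pairs and a number $b\ge0$, define
\[
\psi(a,b)=\max\big\{\langle v,a\rangle+\alpha b\ :\ \|v\|_\infty\le B,\ \alpha\ge0,\ \|v\|^2/k+\alpha^2\le1\big\}.
\]
We claim that
\begin{equation}\label{eq:psi}
g\le\psi(z_{\mathrm h},y)\le g+\eta R .
\end{equation}
The first inequality is Cauchy--Schwarz on the light pairs. For the second, take a maximizer $(v,\alpha)$. If $y<\eta R$, extend $v$ by zeros, which loses at most $\eta R$. Otherwise extend it by $\alpha kz_{\mathrm l}/y$. The new entries are at most $k\tau/(\eta R)=B$ in absolute value, so the extension lies in $V$ and loses nothing.

The function $\psi$ is $1$-Lipschitz in $b$. For $a\ge0$ its maximum is attained at some $v\ge0$, so $\psi(\hat z_{\mathrm h},y)$ is within a factor $1\pm\eta$ of $\psi(z_{\mathrm h},y)$.

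\paragraph{Estimation: Light Entries.}
Take $m_2=2+\lceil(4k+3\sqrt{nk})/(\eta^2R^2)\rceil$ fresh samples $t^j$. Let $W^j$ have entries $\mathbf 1[t^j_i=x]-1/k$ on the light pairs, and set
\[
Z=\frac{k}{m_2(m_2-1)}\sum_{j\ne j'}\langle W^j,W^{j'}\rangle .
\]
Then $\E Z=y^2$. Since the coordinates are independent, the covariance $\Sigma$ of $W^j$ satisfies $0\preceq\Sigma\preceq\mathrm{diag}(D_i(x))$. Thus $\|\Sigma\|_{\mathrm{op}}\le\tau$ and $\|\Sigma\|_F^2\le2(n+y^2)/k$. Therefore
\[
\Var Z=k^2\left(\frac{4z_{\mathrm l}^\top\Sigma z_{\mathrm l}}{m_2}+\frac{2\|\Sigma\|_F^2}{m_2(m_2-1)}\right)
\le\frac{4\eta^3R^2y^2}{m_2}+\frac{8ky^2+8nk}{m_2^2}\le\eta^2R^2y^2+\eta^4R^4 .
\]
The last step uses $\eta\le1/8$, $m_2^2\ge16k/(\eta R)^2$, and $m_2^2\ge9nk/(\eta R)^4$.

Let $\hat y=\sqrt{Z_+}$. Then $|\hat y-y|$ is at most both $|Z-y^2|/y$ and $\sqrt{|Z-y^2|}$. Using the former when $y\ge\eta R$ and the latter otherwise, we get $\E|\hat y-y|\le2\eta R$.

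The estimator outputs $\clip(\psi(\hat z_{\mathrm h},\hat y)/R)$. Its expected error is at most $7\eta=\epsilon$. This is the sum of $2\eta$ from \eqref{eq:optg}, $\eta$ from \eqref{eq:psi}, $\eta$ from $\hat z_{\mathrm h}$, $2\eta$ from $\hat y$, and $\eta$ from a failure of the first batch. The number of samples is as claimed, and the first batch is absent when $R^2\ge k/\eta^3$. \qed

\section{Problems with Large Domains}

The second bound of Theorem~\ref{thm:small} is logarithmic in $k$ but quadratic in $m$. The square is a birthday effect: that proof needs an entire batch of $m$ future samples to look independent. This section obtains a nearly linear dependence on $m$.

\subsection{General Sample Complexity Bounds}

\begin{theorem}\label{thm:large}
Consider any problem, any $0<\epsilon<1$, and any $1\le s\le n$. Put
\[
m=\Est(\epsilon),\qquad\ell=\ln\frac{enm}{\epsilon},\qquad\Gamma=\frac{s(m+\ell)\ell}{\epsilon}.
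\]
For a universal constant $C$,
\[
\Learn_s(3\epsilon)\le C\cdot\min\left\{\frac{s\Gamma}{\epsilon^2}\ln\frac{enk}{s},\ \ \Gamma+\frac{\sqrt{nk\Gamma}}{\epsilon}\right\}.
\]
In particular, $\Learn(3\epsilon)=O\big(n^2(m+\ell)\,\ell\,\epsilon^{-3}\log k\big)$.
\end{theorem}

We compare $\opt(\bD)$ with $\opt(\bQ^t)$ through the empirical optimum $F_{\bQ^t}$. The main step is the next lemma. Its error depends on $\Delta$, the divergence per sample, although the divergence of the whole batch may be as large as $r\Delta$.

\begin{lemma}\label{lem:thin}
Let $r,\Delta,t$ be as in Lemma~\ref{lem:pin}. Let $K_1,\dots,K_n$ be independent copies of $1+\Bin(r-1,1/2)$, independent of $S_t$. Then
\[
\E\,\opt(\bD)\le\E\,F_{\bQ^t}(K)+2\sqrt\Delta .
\]
\end{lemma}

The other step is an auxiliary bound on the bias of the empirical optimum, proved by moment matching.

\begin{lemma}\label{lem:bias}
In the setting of Theorem~\ref{thm:large}, let $\theta=\epsilon/100$. There is an integer $M=O(\Gamma)$, with $M\ge8\ln(n/\theta)$, such that every product $\bQ$ of activity at most $s$ satisfies
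\[
F_\bQ(M,\dots,M)\le\opt(\bQ)+2\epsilon+13\theta .
\]
\end{lemma}

Lemma~\ref{lem:bias} alone does not give a learner. For example, if $\cH$ contains all functions, the empirical optimum is always correct, yet an empirical maximizer may vanish on all unseen data. We prove both lemmas at the end of the section.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $r=4M$. Let $N$ be the least positive multiple of $r$ for which $\Delta\le\epsilon^2/25$. Then $2N$ obeys the claimed bound. By Hoeffding's inequality, all $K_i$ are at least $M$ except with probability $ne^{-r/8}\le\theta$. For any prior,
\begin{align*}
\E\,\opt(\bD)&\le\E\,F_{\bQ^t}(K)+0.4\epsilon&&\text{(Lemma~\ref{lem:thin})}\\
&\le\E\,F_{\bQ^t}(M,\dots,M)+0.41\epsilon&&\text{($F_{\bQ^t}$ is nonincreasing)}\\
&\le\E\,\opt(\bQ^t)+2.54\epsilon.&&\text{(Lemma~\ref{lem:bias})}
\end{align*}
By \eqref{eq:post}, the posterior algorithm has average regret at most $2.8\epsilon$. Apply Lemma~\ref{lem:minimax}.
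\end{proof}

\subsection{Applications}

\paragraph{Distribution-free Learning.}
Any distribution on a finite set is a product distribution with one coordinate.

\begin{corollary}\label{cor:free}
Fix $\epsilon$. Let $\cH$ be any class of $[0,1]$-valued functions on a set of size $k$. If $m$ samples suffice to estimate its optimum with expected error $\epsilon$ under every distribution, then $O(m\log(2m)\log k)$ samples suffice to learn it with regret $3\epsilon$ under every distribution.
\end{corollary}

One logarithmic factor is necessary. Let $k$ be even, let $U$ be uniform, and take the hypotheses $(1+f-f(U))/2$ for all $[0,1]$-valued $f$. Then $\opt(D)=(1+\TV(D,U))/2$. Valiant and Valiant~\cite{VV} estimate $\TV(D,U)$ to any constant accuracy with $O(k/\log k)$ samples. Under the sign prior with $\delta=1$, the distance is $1/2$. An $N$-sample learner achieves $\E[f(D)-f(U)]\le N/k$, since unseen pairs contribute zero in expectation. So learning needs $\Omega(k)$ samples.

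\paragraph{Pandora's Problem.}
Theorem~\ref{thm:large} turns a learning lower bound on instances of constant activity into an estimation lower bound. The hard instances for Pandora's problem in~\cite{GHTZ} are of this kind, and we use a variant of them. A policy opens boxes one at a time, pays their costs, and keeps the largest reward found.

\begin{corollary}
Estimating the optimal payoff of Pandora's problem with $n$ boxes, with expected error at most $0.008$, requires $\Omega(n/\log n)$ samples.
\end{corollary}

\begin{proof}
Let the rewards be in $\{0,1\}$ and let every cost be $c=1/(10n)$. Choose each success probability independently and uniformly from $\{0,2c\}$, so the activity is at most $0.2$. Opening the good boxes until the first success earns at least $(n/2)\cdot c\cdot0.8=0.04$ on average.

Given $n$ samples, the rewards in a fresh instance are still independent. The posterior mean $q_i$ of reward $i$ is at most $c$ unless box $i$ has shown a success, which has probability at most $0.1$. Any policy earns at most $\sum_i(q_i-c)_+$, whose expectation is at most $0.01$. After the normalization $(1+\text{payoff})/2$, this gives $\Learn_1(0.012)>n$. The second bound of Theorem~\ref{thm:large}, with $s=1$, $k=2$, and $\epsilon=0.004$, forces $\Gamma=\Omega(n)$. Hence $m=\Omega(n/\log n)$.
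\end{proof}

\subsection{Extracting Independent Samples: Proof of Lemma~\ref{lem:thin}}

We modify the next $r$ samples into data whose law is exactly that of independent draws from the marginals of $\bQ=\bQ^t$. We then show that a hypothesis that is good for $\bD$ remains good on this data.

Write $Y_{ij}=Y_i^{t+j}$ for $i\le n$ and $j\le r$, and order these entries. Let $P_{ij}$ be the conditional law of $Y_{ij}$ given $S_t$ and the earlier entries. Put $\rho_{ij}=Q_i(Y_{ij})/P_{ij}(Y_{ij})$, which is almost surely positive and finite. Its conditional mean given $S_t$ and the earlier entries is at most $1$. By the chain rule and Lemma~\ref{lem:pin},
\begin{equation}\label{eq:chain}
\sum_{i,j}\E[-\ln\rho_{ij}]\le r\Delta .
\end{equation}

\paragraph{The Coupling.}
Process the entries in order, with fresh randomness for each. With probability $\min\{1,\rho_{ij}/2\}$, \emph{keep} the entry and set $X_{ij}=Y_{ij}$. Otherwise, draw $X_{ij}$ from the distribution proportional to the measure with mass $1/2$ on a blank symbol and mass $(Q_i(x)/2-P_{ij}(x))_+$ on each value $x$.

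Given $S_t$ and all earlier entries of $Y$ and $X$, the value $x$ is kept with probability $\min\{P_{ij}(x),Q_i(x)/2\}$. The probability of not keeping is exactly the total mass of the measure above. So $X_{ij}$ is blank with probability $1/2$ and equals $x$ with probability $Q_i(x)/2$. In particular, the $X_{ij}$ are independent given $S_t$.

Let $\mu_i$ put mass $2/r$ on each nonblank $X_{ij}$. Fix $\zeta>0$ and choose, as a function of $\bD$, a hypothesis $h$ with $h(\bD)\ge\opt(\bD)-\zeta$. We bound the expectation of
\[
G=\int h\,d(\mu_1\times\dots\times\mu_n)
\]
from both sides.

\paragraph{Upper Bound.}
Let $B_i\sim\Bin(r,1/2)$ count the nonblank entries in coordinate $i$. If some $B_i$ is zero then $G=0$. Otherwise, $G$ is at most $\prod_i(2B_i/r)$ times the optimum of the product empirical distribution of the nonblank entries. Since $(2b/r)\Pr[B_i=b]=\Pr[K_i=b]$, we get
\[
\E\,G\le\E\,F_\bQ(K).
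\]

\paragraph{Lower Bound.}
Let $J_1,\dots,J_n$ be independent and uniform in $\{1,\dots,r\}$, and put $W=\prod_i\min\{2,\rho_{iJ_i}\}$. As $h\ge0$, we may discard the entries that were not kept. The decisions to keep are independent given $\bD$, $S_t$, and all $Y_{ij}$. Therefore
\[
\E\,G\ge\E\big[W\cdot h(Y_{1J_1},\dots,Y_{nJ_n})\big]\ge\E\,\opt(\bD)-\zeta-\E(1-W)_+ .
\]
The second step uses $h\le1$ and the fact that $(Y_{1J_1},\dots,Y_{nJ_n})$ has law $\bD$ given $\bD$.

For fixed $J$, successive conditioning gives $\E W\le1$. For all $u>0$ we have $-\ln\min\{2,u\}\le u-1-2\ln u$. With \eqref{eq:chain}, this gives $\E[-\ln W]\le2\Delta$. Finally, $(1-w)_+^2\le2(w-1-\ln w)$ for all $w>0$. Hence $\E(1-W)_+\le2\sqrt\Delta$. Combine the two bounds and let $\zeta\to0$. \qed

\subsection{Bias of the Empirical Optimum: Proof of Lemma~\ref{lem:bias}}

We slightly perturb both $\bQ$ and its empirical version so that the estimator cannot tell the results apart. The construction adapts the duality between moment matching and polynomial approximation, as used in~\cite{WY}. Set
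\[
\lambda=2m+8\ln\frac n\theta,\qquad L=\Big\lceil\log_2\frac{n\lambda}\theta\Big\rceil,\qquad\Lambda=\frac L{12\lambda},\qquad M_0=\Big\lceil\frac{12s\lambda L}\theta\Big\rceil .
\]
Let $M=2M_0=O(\Gamma)$ and $a=1/M_0\le\Lambda$.

\paragraph{Matching Moments.}
Markov's polynomial inequality states that $\max|p'|\le(2L^2/\Lambda)\max|p|$ on $[0,\Lambda]$, for every polynomial $p$ of degree at most $L$. So the functional $p\mapsto p(a)-p(0)$ on these polynomials has norm at most $2aL^2/\Lambda\le2\theta/s$. By finite-dimensional duality, it is represented by a finitely supported signed measure $\kappa^+-\kappa^-$ on $[0,\Lambda]$ with $|\kappa^+|+|\kappa^-|\le2\theta/s$. Here $|\cdot|$ denotes total mass. Taking $p=1$ shows that $|\kappa^+|=|\kappa^-|\le\theta/s$. Writing $\delta_w$ for a unit mass at $w$, the measures
\[
\nu'=\delta_a+\kappa^-,\qquad\nu''=\delta_0+\kappa^+
\]
have mass at most $2$ and equal moments of orders $0,\dots,L$.

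For a finitely supported measure $\nu$ on $[0,\Lambda]$, define a random array
\[
\xi^\nu_{ix}=\nu(\{0\})\,Q_i(x)+\sum_{w>0}w\cdot\Poi\big(\nu(\{w\})\,Q_i(x)/w\big),
\]
with all Poisson variables independent. Then $\E\,\xi^\nu_{ix}=|\nu|Q_i(x)$, and adding measures corresponds to adding independent arrays. Normalize the rows of $\xi^{\nu'}$ and $\xi^{\nu''}$ to obtain random product distributions $\bP'$ and $\bP''$. A zero row is replaced by an arbitrary distribution.

\paragraph{The Estimator Cannot Distinguish Them.}
Given $\xi^\nu$, draw independent counts $c_{ix}\sim\Poi(\lambda\xi^\nu_{ix})$. Classify the Poisson atoms in $\xi^\nu_{ix}$ by the number of points they generate. This shows that, unconditionally, $c_{ix}$ is an independent sum $\sum_{j\ge1}j\cdot\Poi(Q_i(x)b_j(\nu))$, where
\[
b_j(\nu)=\lambda\int e^{-\lambda w}\frac{(\lambda w)^{j-1}}{j!}\,d\nu(w).
\]
We have $\TV(\Poi(u),\Poi(v))\le|u-v|$. Expand the exponential and cancel the terms of degree at most $L$. The count arrays for $\nu'$ and $\nu''$ are then at total variation distance at most
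\[
n\sum_{j\ge1}|b_j(\nu')-b_j(\nu'')|\le4n\lambda\sum_{d>L}\frac{(2\lambda\Lambda)^d}{d!}\le4n\lambda\sum_{d>L}\Big(\frac e6\Big)^d\le4n\lambda2^{-L}\le4\theta .
\]

Consider the following statistic of the counts. If some row has fewer than $m$ points, output $1$. Otherwise, draw $m$ points without replacement from each row, assemble them into $m$ vectors, and apply the estimator $A$. Given $\xi^\nu$ and the row totals, these vectors are i.i.d.\ from the normalized product.

Under $\nu'$, the expected output is thus at least $\E\,\opt(\bP')-\epsilon$. Under $\nu''$, every row total dominates $\Poi(\lambda)$, so some row is short with probability at most $ne^{-\lambda/8}\le\theta$. The expected output is then at most $\E\,\opt(\bP'')+\epsilon+\theta$. Hence
\begin{equation}\label{eq:indist}
\E\,\opt(\bP')\le\E\,\opt(\bP'')+2\epsilon+5\theta .
\end{equation}

\paragraph{The Perturbations Are Small.}
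For a distribution $P$ on $\{0,\dots,k-1\}$, a number $b>0$, and a nonnegative vector $u$,
\begin{equation}\label{eq:junk}
\TV\Big(\frac{bP+u}{b+|u|},P\Big)\le\sum_{x\ne0}\frac{\big|u(x)-|u|P(x)\big|}{b+|u|}\le\frac1b\sum_{x\ne0}\big(u(x)+|u|P(x)\big).
\end{equation}
Row $i$ of $\xi^{\nu''}$ is $Q_i+\xi_i^{\kappa^+}$. Apply \eqref{eq:junk} with $b=1$, take expectations, and sum over $i$. By \eqref{eq:lip} and the bound on the activity,
\[
\E\,\opt(\bP'')\le\opt(\bQ)+2s|\kappa^+|\le\opt(\bQ)+2\theta .
\]

Row $i$ of $\xi^{\nu'}$ is $aN_iE_i+\xi_i^{\kappa^-}$. Here $N_i\sim\Poi(M_0)$, and $E_i$ is the empirical distribution of $N_i$ independent draws from $Q_i$. All $N_i$ lie in $[M_0/2,2M_0]$ except with probability $2ne^{-M_0/8}\le2\theta$. Given such counts, \eqref{eq:junk} with $b=aN_i\ge1/2$ shows that $\sum_i\E\,\TV(P_i',E_i)\le4\theta$. Since $F_\bQ$ is nonincreasing,
\[
\E\,\opt(\bP')\ge F_\bQ(M,\dots,M)-6\theta .
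\]
Substituting the last two displays into \eqref{eq:indist} proves the lemma. \qed

\section{Strongly Monotone Problems}

In~\cite{GHTZ}, a problem is strongly monotone if the hypothesis that is optimal for a distribution earns at least as much on every stochastically larger one. This holds whenever all hypotheses are nondecreasing functions. Even such problems attain the gap of Theorem~\ref{thm:small} for $k=2$.

\begin{theorem}\label{thm:mono}
For $0<\epsilon\le1/4$ and $n\ge256/\epsilon^2$, there is a class of nondecreasing functions on $\{0,1\}^n$ with
\[
\Est(\epsilon)\le2,\qquad\Learn(1/2)>\epsilon\sqrt n/128 .
\]
\end{theorem}

\begin{proof}
Let $R=4/\epsilon$ and $w=R\sqrt n$. For $u\in[0,1]^n$, define
\[
h_u(t)=\clip\left(\frac{2\langle u,t\rangle-\|u\|^2-n/4}{w}\right).
\]
If $\bD$ has mean vector $p$, the numerator has mean $\|p\|^2-n/4-\|u-p\|^2$ and variance at most $n$. So $h_u(\bD)$ is within $1/R$ of the value obtained by substituting this mean. In particular, $\opt(\bD)$ is within $1/R$ of $\clip((\|p\|^2-n/4)/w)$. For two samples $t,t'$, the product $\langle t,t'\rangle$ has mean $\|p\|^2$ and variance at most $n/4$. Hence $\clip((\langle t,t'\rangle-n/4)/w)$ has expected error at most $3/(2R)\le\epsilon$.

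For the lower bound, use the sign prior with $k=2$ and $\delta^2=4R/\sqrt n\le1$. Write $z_i=p_i-1/2$ and $v_i=u_i-1/2$. Then $\|z\|^2=w$ and $\E|\sum_iz_i|\le w/(2R)$. The mean of the numerator equals $\sum_iz_i+2\langle v,z\rangle-\|v\|^2$. Taking $v=z$ gives $\E\,\opt(\bD)\ge1-3/(2R)$.

For any $v$, we have $2\langle v,z\rangle-\|v\|^2\le\langle\hat v,z\rangle^2$, where $\hat v$ is a unit vector parallel to $v$. If $v$ is chosen from $N$ samples, Lemma~\ref{lem:sign} gives $\E\langle\hat v,z\rangle^2\le2N\delta^2w+\delta^2/4$. So the learner earns at most $2N\delta^2+1/n+3/(2R)$ on average. For $N\le\epsilon\sqrt n/128=1/(8\delta^2)$, its average regret is at least $3/4-3/R-1/n>1/2$.
\end{proof}

This example shows where the gap comes from. Two samples contain $n$ independent observations about the single number $\|p\|^2$, and almost no information about any one coordinate of $p$.

\section{Future Directions and Other Related Works}

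\paragraph{The Exponent of $n$ on Large Domains.}
For $k>n$, the largest gap lies between $n$ and $n^2$, up to logarithmic factors. The second bound of Theorem~\ref{thm:small} shows that $n$ is correct when $m$ is polylogarithmic. We conjecture that it is correct for all $m$. We have not optimized the dependence on $\epsilon$.

\paragraph{The Domain Size in Distribution-free Learning.}
We do not know whether the factor $\log k$ in Corollary~\ref{cor:free} is needed. Infinite domains raise a different obstacle. For indicators of finite sets and finitely supported distributions, the optimum is always $1$, yet learnability depends on the cardinality of the domain~\cite{EMX}.

\paragraph{Uniform Estimation and Efficient Reductions.}
Cai and Daskalakis~\cite{CD} and Holzman, Moran, and Shlimovich~\cite{HMS} study when the values of all hypotheses can be estimated simultaneously on product spaces. That guarantee implies both of the tasks compared here. Our reduction starts from a single value, and it passes through the minimax theorem. It would be interesting to find conditions under which an efficient estimator, together with an optimizer for known product distributions, gives an efficient learner with a similar sample bound.

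\end{document}
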